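\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmicx,algpseudocode}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\eps}{\epsilon}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\wt}[1]{\widetilde{#1}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{claim}{Claim}[section]
\newtheorem{fact}{Fact}
\newtheorem{defn}{Definition}[section]
\allowdisplaybreaks

\begin{document}

\title{Instance-Optimal Estimation of Even Spectral Moments\\ of Nonnegative Matrices using Weighted Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For $t\ge 2$, the $t$-th moment of $n$ weights can be estimated to within a factor $1\pm\eps$ from $O(n^{1-1/t}/\eps^2)$ proportional samples. We show that for every fixed integer $t\ge 2$ the same bound holds when the weights are the \emph{squared eigenvalues} of a symmetric $n\times n$ matrix $A$ with nonnegative entries. The algorithm has no access to the eigenvalues. It samples rows, and entries within a row, in proportion to their squared norms, and it reads row norms and entries. The best linear sketches for these moments of a general matrix have size $\Theta(n^{2-2/t})$, the square of our bound.

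When $\|A\|_F$ is given, the algorithm makes $O(r_t(A)/\eps^2)$ queries with probability $0.9$, where $r_t(A)=\|A\|_F^2/\|A\|_{2t}^2$ and $\|\cdot\|_{2t}$ is the Schatten norm. For constant $\eps$ this is optimal on every input with $r_t(A)$ above an absolute constant: any algorithm that is correct on all symmetric nonnegative matrices makes $\Omega(r_t(A))$ queries on $A$ with probability at least $1/5$, even if it was designed for $A$. If the spectral norm is also given, then for every fixed integer $p\ge3$ we estimate $\tr A^p$ at a cost linear in the moment-density parameter of Bhattacharya and Pradhan, evaluated on the spectrum. For graphs without edge samples, we estimate every fixed even spectral moment $\tr A^{p}$ with $\mathrm{poly}(\log n,1/\eps)\cdot n/\|A\|_p$ queries. The main tool is an unbiased estimator in which the rotations and reflections of a sampled closed walk compete against each other.
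\end{abstract}

\section{Introduction}

Let $A\neq 0$ be a symmetric $n\times n$ matrix with nonnegative entries, for example the adjacency matrix of a weighted graph. Let $\lambda_1,\dots,\lambda_n$ be its eigenvalues and let $\lambda=\max_i|\lambda_i|$. The \emph{weight} of an index $v$ is $w(v)=\sum_u A_{vu}^2$, and $W=\sum_v w(v)=\sum_i\lambda_i^2$. We consider the problem of estimating the \emph{spectral moment}
\[
S_t=\sum_{i=1}^n(\lambda_i^2)^t=\|A\|_{2t}^{2t}.
\]
If $A$ is diagonal, then $S_t=\sum_v w(v)^t$ is the moment of a weighted set. For this case and $t\ge2$, Bhattacharya and Pradhan \cite{BP25}, building on \cite{ABGPRY18,BT22}, showed that $O(n^{1-1/t}\ln(1/\delta)/\eps^2)$ proportional samples suffice. They also refined this bound using a parameter of the input that they call the moment-density.

In these algorithms each sample displays one term of the sum being estimated. On a graph they therefore give degree moments and star counts, which depend only on the degrees. A spectral moment depends on how the rows fit together, and no sample displays a term of it. The usual approach is to sample a number of rows and read the principal submatrix that they span, which squares the cost. We show that for nonnegative matrices and integer $t$ this loss can be avoided completely.

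We use the sample-and-query access of \cite{FKV04,Tang19}. Each of the following counts as one query.
\begin{itemize}
\item A \emph{proportional sample} returns $v$ with probability $w(v)/W$.
\item A \emph{row sample} at an index $v$ with $w(v)>0$ returns $u$ with probability $A_{vu}^2/w(v)$.
\item A \emph{weight query} returns $w(v)$, and an \emph{entry query} returns $A_{vu}$.
\end{itemize}
The numbers $n$ and $W$ are given unless we say otherwise. For an unweighted graph these queries are the random edge, random neighbour, degree and pair queries of \cite{ABGPRY18,AKK19}. Throughout, an \emph{input} is a nonzero symmetric matrix with nonnegative entries.

\begin{defn}[$(\eps,\delta)$-spectral moment estimation]
Let $\eps,\delta\in(0,1)$. An algorithm gives an $(\eps,\delta)$-estimate of $S_t$ if its output lies in $[(1-\eps)S_t,(1+\eps)S_t]$ with probability at least $1-\delta$. It does so \emph{using $Q$ queries} if, with probability at least $1-\delta$, it both gives such an output and makes at most $Q$ queries. The bound $Q$ may depend on the input and need not be known to the algorithm.
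\end{defn}

We use the same terms for quantities other than $S_t$.

\subsection{Our contributions}

\subsubsection{Spectral moment estimation using proportional sampling}

Define
\[
r_t(A)=\frac{W}{S_t^{1/t}}=\frac{\|A\|_F^2}{\|A\|_{2t}^2}.
\]
H\"older's inequality gives $1\le r_t(A)\le \operatorname{rank}(A)^{1-1/t}\le n^{1-1/t}$. Our main result is the following.

\begin{thm}\label{thm:main}
There is an algorithm that, for every input $A$, every integer $t\ge2$ and all $\eps,\delta\in(0,1)$, gives an $(\eps,\delta)$-estimate of $S_t$ using
\[
O\Big(t^6\,\frac{r_t(A)}{\eps^2}\ln\frac2\delta\Big)
\]
queries. If $W$ is not given, then $O(t^6n^{1-1/t}\eps^{-2}\ln(2/\delta))$ queries suffice.
\end{thm}

There is no assumption on sparsity, on the range of the entries or on a spectral gap, and there are no hidden logarithmic factors. The next theorem shows that $r_t(A)$ is the right quantity on each input.

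\begin{thm}\label{thm:lower}
Let $t\ge2$, and let $ALG$ give a $(1/2,1/3)$-estimate of $S_t$ on all $n\times n$ inputs. On every such input $A$ with $r_t(A)\ge200$, $ALG$ makes more than $r_t(A)/4000$ queries with probability at least $1/5$.
\end{thm}

Fix an integer $t\ge2$ and $\eps\le1/2$, and measure cost by the number of queries that suffices with probability $0.9$. Then our algorithm is instance optimal: on every input, its cost is $O(1+q)$, where $q$ is the cost of any other correct algorithm on that input. The identity matrix shows that the worst-case complexity is $\Theta(n^{1-1/t})$.\footnote{We do not claim that the factor $\eps^{-2}$ in the bound $n^{1-1/t}/\eps^2$ is optimal. A lower bound of that form is stated in \cite{BP25} for weighted sets, but the number $n_2$ of heavy elements in its construction is less than one, so we do not use it.}

\paragraph*{Significance and comparison with earlier bounds}
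\begin{itemize}
\item \textbf{Weighted sets.} For fixed integer $t\ge 2$, Theorem \ref{thm:main} extends the bound of \cite{BP25} from diagonal matrices to all inputs with only a constant loss. For a diagonal matrix, $r_t$ is the reciprocal of the $\ell_t$ norm of the sampling distribution. This is the term that appears in the instance-wise upper bound of Bhattacharya, Mondal and Pradhan \cite{BMP26}.

\item \textbf{Matrices.} For integer $t\ge2$ and constant $\eps$, linear sketches for $\|A\|_{2t}$ have optimal size $\Theta(n^{2-2/t})$ \cite{LNW14,LW16}. With row-norm sampling, the best algorithms for approximating eigenvalues to within $\gamma\|A\|_F$ read $\wt O(\gamma^{-4})$ entries \cite{SW25,MWW26}. At the scale $\gamma\|A\|_F=\|A\|_{2t}$ this is $\wt O(r_t^2)$. Those results allow entries of both signs. We use nonnegativity, adaptivity and sampling within rows to obtain a cost linear in $r_t$.

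\item \textbf{Graphs.} In a graph with $m$ edges, $S_t$ counts closed walks of length $2t$. The algorithm of Assadi, Kapralov and Khanna \cite{AKK19} counts $2t$-cycles with $\wt O(m^t/\#C_{2t})$ queries. When these cycles make up a constant fraction of the closed walks, this is $\wt O(r_t^{\,t})$, against our $O(r_t)$.
\end{itemize}
We know of no earlier algorithm in this model that estimates $S_t$ for all fixed integers $t\ge2$ with $o(n)$ queries on every nonnegative input.

\subsubsection{Characterization by moment-density}

The moment-density of a weighted set \cite{BP25} equals $W\cdot\max_a w(a)^{t-1}/S_t$. Substitute the weights $\lambda_i^2$ and write $p=2t$. The result is
\[
\rho=\frac{W\lambda^{p-2}}{\tr A^p},
\]
which also makes sense for odd $p$. For even $p$ we have $\rho\le r_{p/2}(A)$. When $\lambda$ is known, $\rho$ governs the complexity, just as it would if we could sample the eigenvalues themselves.

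\begin{thm}\label{thm:density}
There is an algorithm that, given an integer $p\ge3$, an input with $\tr A^p>0$ and a number $\Lambda\ge\lambda$, gives an $(\eps,\delta)$-estimate of $\tr A^p$ using $O\big(p^5(\Lambda/\lambda)^{p-2}\rho\,\eps^{-2}\ln(2/\delta)\big)$ queries.
\end{thm}

\begin{thm}\label{thm:density-lower}
Let $p\ge3$, $\bar\rho\ge4$, $\eps\le1/4$ and $\delta\le1/8$, and let $n$ be sufficiently large. Suppose that an algorithm, given $\lambda$, gives an $(\eps,\delta)$-estimate of $\tr A^p$ using $Q$ queries on all $n\times n$ inputs with $\rho\le\bar\rho$. Then $Q=\Omega(\bar\rho\,\eps^{-2}\ln(1/\delta))$.
\end{thm}

\subsubsection{Spectral moments and cycles of graphs}

\begin{thm}\label{thm:graphs}
Fix an integer $p\ge3$. Let $A$ be the adjacency matrix of a simple graph with $n$ vertices and $m\ge1$ edges.
\begin{enumerate}
\item If $p$ is even, an $(\eps,1/3)$-estimate of $\tr A^p$ can be obtained using $\mathrm{poly}(\log n,1/\eps)\cdot n/\|A\|_p$ uniform vertex, degree, neighbour and pair queries. Neither $m$ nor edge samples are needed.
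\item Suppose that edge samples are available, that $m$ and some $\Lambda\ge\lambda$ are given, and that the number $\#C_p$ of $p$-cycles is positive. Then an $(\eps,\delta)$-estimate of $\#C_p$ can be obtained using $O\big(\frac{m\Lambda^{p-2}}{\eps^2\,\#C_p}\ln\frac2\delta\big)$ queries.
\end{enumerate}
\end{thm}

The first part extends the $n/\sqrt m$ bound of Goldreich and Ron \cite{GR08}, which is the case $p=2$, to every even moment. In the second part, the trivial choice $\Lambda=\sqrt{2m}$ gives the bound of \cite{AKK19} for cycles, and any $\Lambda=o(\sqrt m)$ improves on it.

\subsection{Techniques}

The trace of $A^p$ is a sum over closed walks. We look for these walks with a branching process. A particle at $v$ takes one row sample $u$ and is replaced by about $\sqrt{w(v)w(u)}/(\Lambda A_{vu})$ particles at $u$. An entry query closes the walk. With these rates, each generation has at most one particle in expectation, and the expected number of copies of each closed walk is proportional to its weight. The difficulty is the variance, since a small entry can produce arbitrarily many particles.

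A closed walk can be traversed in $2p$ ways, by choosing a starting point and a direction. Our first step shows that every closed walk has a \emph{good} traversal, in the following sense. Whatever row sample a particle receives, the expected number of good traversals among its descendants is at most one. Counting only good traversals would therefore give small variance. However, goodness is defined by the Perron vector of $A$, which we do not know.

Our second step removes the need to know it. When the process finds a closed walk, we run it again for each of the other $2p-1$ traversals, forcing it to contain that traversal. We keep the original sample only if its tree is the smallest of the $2p$ trees, in a suitably weighted sense. Exactly one traversal wins this race, so the estimator is unbiased. The winning tree is no larger than the tree of a good traversal, so the variance is small. A rival tree can be abandoned once it is larger than the original, so the race is cheap. The Perron vector appears only in the analysis.

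Several ingredients are classical. Particle splitting is used, for example, in \cite{AV94}. The forced trees are the size-biased trees of Lyons, Pemantle and Peres \cite{LPP95}. Sharing an object among the several ways of sampling it is the idea behind the coverage estimator \cite{KLM89} and multiple importance sampling \cite{VG95}. Subgraph counting algorithms such as \cite{AKK19} choose a canonical traversal by comparing degrees. Our contributions are the choice of traversal by the Perron vector and the race that makes this choice unnecessary.

\subsection{Related Works}

Sum estimation from proportional samples was introduced in \cite{MPX07}, and tight bounds were given in \cite{BT22}. Degree moments and star counts are studied in \cite{ABGPRY18,ERS19,FS26}, and more general subgraph counts in \cite{AKK19,BER21,ELRR25}. Sums over closed walks are a standard route to spectral moments. They are used for covariance matrices in \cite{KV17}, for streams of sparse matrices in \cite{BKKS20}, and for the spectral density of the normalized adjacency matrix, with additive error, in \cite{CKSV18}. The eigenvalue algorithms of \cite{SW25,MWW26} improve on those of \cite{BDDMR21}.

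\section{Preliminaries}

Indices of weight zero are never sampled, and we discard them in the upper bound proofs. We write $s_v=\sqrt{w(v)}$, so that $\|s\|_2^2=W$. Inequalities between vectors are entrywise.

\begin{fact}\label{fact:perron}
There is a vector $\phi$ with strictly positive entries such that $A\phi\le\lambda\phi$.
\end{fact}

Indeed, take a Perron--Frobenius eigenvector on each connected component of the support of $A$.

\begin{fact}\label{fact:poisson}
If $K\sim\Poi(b)$ and $f\ge0$, then $\EE[Kf(K)]=b\,\EE[f(K+1)]$.
\end{fact}

\begin{fact}[Hoeffding's inequality]\label{fact:hoeffding}
If each of $k$ independent trials succeeds with probability at least $0.9$, then fewer than $0.8k$ of them succeed with probability at most $e^{-k/50}$.
\end{fact}

\begin{lem}[\cite{BT22}, with the median trick]\label{lem:sum}
Given $n$, an $(\eps,\delta)$-estimate of $W$ can be computed from $O(\sqrt n\,\eps^{-1}\ln(2/\delta))$ proportional samples and their weights.
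\end{lem}

Fix an integer $p\ge3$. A \emph{closed walk} is a tuple $c=(v_0,\dots,v_{p-1})$ for which
\[
\mu(c)=A_{v_0v_1}A_{v_1v_2}\cdots A_{v_{p-2}v_{p-1}}A_{v_{p-1}v_0}
\]
is positive. The dihedral group $\Gamma$ of order $2p$ acts on closed walks by rotating and reversing the tuple. We write $e$ for its identity. Since $A$ is symmetric, $\mu(gc)=\mu(c)$ for all $g\in\Gamma$.

Let $\F$ be a $\Gamma$-invariant family of closed walks, where membership of a closed walk can be decided without further queries. Put $T=\sum_{c\in\F}\mu(c)$. If $\F$ contains all closed walks, then $T=\tr A^p$. In every case,
\begin{equation}\label{eq:T}
T\le\tr A^p\le W\lambda^{p-2}\le W^{p/2}.
\end{equation}

\section{Estimation of Spectral Moments using Proportional Sampling}\label{sec:upper}

All our upper bounds come from the following estimator.

\begin{thm}\label{thm:core}
Let $\Lambda\ge\lambda$ and $\eta\in(0,1]$, and put $\theta=T/(W\Lambda^{p-2})$. Algorithm \ref{alg:race} returns a number $Y\ge0$ with
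\[
\EE[Y]=\frac{\theta}{2p},\qquad \EE[Y^2]\le p\,(\theta+p\eta).
\]
It makes $O(p^2+p\theta/\eta)$ queries in expectation. It takes exactly one proportional sample and does not use $W$.
\end{thm}

The algorithm works with $A/\Lambda$, to which it has the same access. So, until Theorem \ref{thm:core} is proved, we assume that $\lambda\le\Lambda=1$ and $\theta=T/W$.

\paragraph{The tree}
A \emph{label of depth $j$}, for $0\le j\le p-1$, is a tuple $\pi=(v_0,\dots,v_j)$ with $A_{v_iv_{i+1}}>0$ for all $i<j$. We write $\pi u$ for $\pi$ with $u$ appended. A label of depth $j\ge1$ has the \emph{rate}
\[
b(\pi)=
\begin{cases}
\dfrac{s_{v_{j-1}}\,s_{v_j}}{A_{v_{j-1}v_j}} & \text{if } j\le p-2,\\[3mm]
\dfrac{s_{v_{p-2}}}{A_{v_{p-2}v_{p-1}}}\cdot\dfrac{A_{v_{p-1}v_0}}{s_{v_0}}\cdot\mathbf 1[\pi\in\F] & \text{if } j=p-1.
\end{cases}
\]
The root of the random tree $\T$ has label $(v_0)$, where $v_0$ is a proportional sample. A node with label $\pi=(v_0,\dots,v_j)$ and $j\le p-2$ is an \emph{inner node}. It draws one row sample $u$ at $v_j$ and has $\Poi(b(\pi u))$ children, all with label $\pi u$. Different nodes act independently. A node of depth $p-1$ is a \emph{hit}. It has no children, and its label is a closed walk in $\F$.

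Let $H$ be the number of hits of a tree and $I$ its number of inner nodes. The \emph{score} of the tree is
\[
\sigma=H+\eta I.
\]
Without an argument, $H$, $I$ and $\sigma$ refer to $\T$.

\paragraph{The forced tree}
For a label $\pi=(v_0,\dots,v_j)$, the random tree $\T_\pi$ contains a path $x_0,\dots,x_j$ from the root, in which $x_i$ has label $(v_0,\dots,v_i)$. For $i<j$, the children of $x_i$ are $x_{i+1}$ and $\Poi(b(v_0,\dots,v_{i+1}))$ \emph{extra} children with the same label as $x_{i+1}$. The extra children and the node $x_j$ grow independent subtrees by the ordinary rule.

\begin{algorithm}[H]
\caption{A race between the traversals of a closed walk}\label{alg:race}
\begin{algorithmic}[1]
\Procedure{Race}{$A,p,\F,\Lambda,\eta$}
\State Grow the tree $\T$ for the matrix $A/\Lambda$. If $H=0$, \textbf{return} $0$.
\State Let $c$ be the label of a uniformly random hit of $\T$.
\For{each $g\in\Gamma\setminus\{e\}$}
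\State Grow an independent copy of $\T_{gc}$ one node at a time.
\State Abandon it as soon as its score exceeds $\sigma(\T)$.
\EndFor
\State Among $\T$ and the completed copies, choose a tree of least score uniformly at random.
\State \textbf{return} $H$ if $\T$ is chosen, and $0$ otherwise.
\EndProcedure
\end{algorithmic}
\end{algorithm}

Children can be generated one at a time, as the arrivals of a unit-rate Poisson process in $[0,b]$. Scores only increase while a tree grows, so an abandoned tree could not have won. When we analyse the output, we may therefore assume that all $2p$ trees are grown completely.

Let $N_\pi$ be the number of nodes of $\T$ with label $\pi$, and let $\nu(\pi)=\EE[N_\pi]$.

\begin{claim}\label{claim:mean}
For a label $\pi=(v_0,\dots,v_j)$ with $j\le p-2$, and for $c\in\F$,
\[
\nu(\pi)=\frac{s_{v_0}s_{v_j}}{W}\prod_{i<j}A_{v_iv_{i+1}},\qquad \nu(c)=\frac{\mu(c)}{W}.
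\]
Consequently $\EE[H]=\theta$ and $\EE[\sigma]\le\theta+p\eta$.
\end{claim}

\begin{proof}
We have $\nu(v_0)=s_{v_0}^2/W$ and
\begin{equation}\label{eq:rec}
\nu(\pi u)=\nu(\pi)\cdot\frac{A_{v_ju}^2}{s_{v_j}^2}\cdot b(\pi u).
\end{equation}
If $j<p-2$, the factor multiplying $\nu(\pi)$ is $A_{v_ju}s_u/s_{v_j}$. If $j=p-2$ and $\pi u\in\F$, it is $A_{v_ju}A_{uv_0}/(s_{v_j}s_{v_0})$. Both formulas follow by induction. Summing the second over $\F$ gives $\EE[H]=\theta$. By the first, the expected number of nodes of depth $j\le p-2$ is $s^{\top}A^js/W\le\lambda^j\le1$. Hence $\EE[I]\le p$.
\end{proof}

The next claim says that $\T$, seen from one of its nodes, is a forced tree.

\begin{claim}\label{claim:spine}
For every label $\pi$ and every nonnegative function $f$ of an unordered labelled tree,
\[
\EE[N_\pi f(\T)]=\nu(\pi)\,\EE[f(\T_\pi)].
\]
\end{claim}

\begin{proof}
We prove, by induction on the depth $j$ of $\pi$, the version in which $f$ also depends on a marked node:
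\[
\EE\sum_{x\text{ with label }\pi}f(\T,x)=\nu(\pi)\,\EE[f(\T_\pi,x_j)].
\]
For $j=0$ this is conditioning on the root. For the label $\pi u$, let $f'(\T,x)$ be the sum of $f(\T,y)$ over the children $y$ of $x$ with label $\pi u$. By induction, the left side for $\pi u$ equals $\nu(\pi)\,\EE[f'(\T_\pi,x_j)]$.

In $\T_\pi$, the node $x_j$ draws $u$ with probability $A_{v_ju}^2/s_{v_j}^2$. It then has $K\sim\Poi(b(\pi u))$ children, whose subtrees are independent and identically distributed. By Fact \ref{fact:poisson}, the expected sum over these children is $b(\pi u)$ times the expectation with one marked child and $\Poi(b(\pi u))$ further children. That marked tree is $(\T_{\pi u},x_{j+1})$. Equation \eqref{eq:rec} completes the step.
\end{proof}

\paragraph{Good traversals}
Take $\phi$ from Fact \ref{fact:perron}. Since $A$ is nonnegative and $\lambda\le1$, we have $A^k\phi\le\phi$ for all $k\ge0$. For $A_{vu}>0$ define
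\[
\kappa(v,u)=\frac{s_v\,\phi_u}{A_{vu}}.
\]
Call $c=(v_0,\dots,v_{p-1})\in\F$ \emph{good} if
\[
\kappa(v_0,v_{p-1})\ge\kappa(v_i,v_{i+1})\qquad\text{for all }0\le i\le p-2.
\]
Note that the closing edge is read from $v_0$ to $v_{p-1}$, against the direction of the walk. A hit is good if its label is good. Let $H^*$ be the number of good hits of a tree.

\begin{claim}\label{claim:exists}
For every $c\in\F$ there is a $g\in\Gamma$ such that $gc$ is good.
\end{claim}

\begin{proof}
There are $2p$ ordered pairs of cyclically adjacent positions. Choose the pair at which $c$ has the largest value of $\kappa$. The group $\Gamma$ acts transitively on these pairs, so some $g$ moves the chosen pair to $(0,p-1)$.
\end{proof}

\begin{claim}\label{claim:key}
Consider an inner node with label $\pi=(v_0,\dots,v_i)$, and condition on its row sample being $u$. The expected number of good hits among its descendants is at most $1$.
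\end{claim}

\begin{proof}
Let $c=(v_0,\dots,v_{p-1})\in\F$ begin with $\pi u$. By Claim \ref{claim:mean}, the conditional expected number of descendants with label $c$ is
\begin{align*}
\frac{\nu(c)}{\nu(\pi)\,A_{v_iu}^2/s_{v_i}^2}
&=\frac{s_{v_i}}{A_{v_iu}}\cdot\frac{A_{v_{p-1}v_0}}{s_{v_0}}\prod_{l=i+1}^{p-2}A_{v_lv_{l+1}}\\
&=\frac{\kappa(v_i,u)}{\kappa(v_0,v_{p-1})}\cdot\frac{\phi_{v_{p-1}}}{\phi_u}\prod_{l=i+1}^{p-2}A_{v_lv_{l+1}}.
\end{align*}
If $c$ is good, the ratio of the two values of $\kappa$ is at most $1$. Drop this ratio and sum over all choices of $v_{i+2},\dots,v_{p-1}$. The result is $(A^{p-2-i}\phi)_u/\phi_u\le1$.
\end{proof}

\begin{claim}\label{claim:cross}
$\EE[H^*\sigma]\le p\,\EE[\sigma]$.
\end{claim}

\begin{proof}
Let $\pi=(v_0,\dots,v_j)$ be any label. We first show that $\EE[H^*(\T_\pi)]\le p$. For $i<j$, the extra children of $x_i$ and their subtrees are distributed as the descendants of an ordinary node with label $(v_0,\dots,v_i)$ that drew $v_{i+1}$. By Claim \ref{claim:key}, they contain at most one good hit in expectation. The same holds for the subtree of $x_j$: either $x_j$ is a hit, or we average Claim \ref{claim:key} over its row sample. The total is at most $j+1\le p$.

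Claim \ref{claim:spine} now gives $\EE[N_\pi H^*]\le p\,\EE[N_\pi]$ for every $\pi$. The score $\sigma$ is a nonnegative linear combination of the $N_\pi$, and the claim follows.
\end{proof}

\paragraph{The race}
For $c\in\F$, the \emph{race of $c$} consists of independent trees $\T_{gc}$, one for each $g\in\Gamma$. They are independent even if some of the walks $gc$ coincide. Let $M_c$ be their least score. The winner is a uniformly random $g$ among those that attain $M_c$. Let $J_{c,g}$ be the indicator that $g$ wins.

\begin{claim}\label{claim:race}
For $k\in\{0,1\}$,
\[
\sum_{c\in\F}\nu(c)\,\EE[M_c^kJ_{c,e}]=\frac1{2p}\sum_{c\in\F}\nu(c)\,\EE[M_c^k].
\]
\end{claim}

\begin{proof}
Let $h\in\Gamma$. Tree $g$ in the race of $hc$ has the distribution of tree $gh$ in the race of $c$. So $(M_{hc},J_{hc,e})$ has the distribution of $(M_c,J_{c,h})$. The map $c\mapsto hc$ permutes $\F$ and preserves $\nu$. Hence the left side equals $\sum_c\nu(c)\,\EE[M_c^kJ_{c,h}]$ for every $h$. Average over $h$ and use $\sum_hJ_{c,h}=1$.
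\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:core}]
Given $\T$ with $H>0$, the algorithm selects the label $c$ with probability $N_c/H$. Let $a_c(\T)$ be the probability that $\T$ then wins. For $k\in\{0,1\}$, Claim \ref{claim:spine} gives
\begin{equation}\label{eq:moments}
\EE[Y^{k+1}]=\sum_{c\in\F}\EE[N_c\,H^k\,a_c(\T)]=\sum_{c\in\F}\nu(c)\,\EE[H(\T_c)^k\,J_{c,e}],
\end{equation}
where $\T_c$ is tree $e$ in the race of $c$. With $k=0$, Claim \ref{claim:race} yields $\EE[Y]=\frac1{2p}\sum_c\nu(c)=\theta/(2p)$.

Now take $k=1$. If $e$ wins, then $H(\T_c)\le\sigma(\T_c)=M_c$. Therefore
\begin{align*}
\EE[Y^2]
&\le\frac1{2p}\sum_{c\in\F}\nu(c)\,\EE[M_c] &&\text{(\eqref{eq:moments} and Claim \ref{claim:race})}\\
&\le\frac1{2p}\sum_{c\in\F}\nu(c)\sum_{g:\ gc\text{ good}}\EE[\sigma(\T_{gc})] &&\text{(Claim \ref{claim:exists})}\\
&=\sum_{c\text{ good}}\nu(c)\,\EE[\sigma(\T_c)] &&\text{($\nu$ is $\Gamma$-invariant)}\\
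&=\EE[H^*\sigma] &&\text{(Claim \ref{claim:spine})}\\
&\le p\,(\theta+p\eta) &&\text{(Claims \ref{claim:cross} and \ref{claim:mean}).}
\end{align*}

Each node costs $O(1)$ queries and adds at least $\eta$ to the score of its tree. So the algorithm generates at most $\sigma(\T)/\eta+1$ nodes in each of the $2p$ trees. By Claim \ref{claim:mean}, the expected number of queries is $O(p^2+p\theta/\eta)$.
\end{proof}

\paragraph{Correctness and query complexity}
We now drop the normalization $\Lambda=1$ and remove the need to know $\theta$, using a standard geometric search. For later use we allow two small errors:
\begin{itemize}
\item the algorithm knows only a number $\wt W$ with $W\le\wt W\le(1+\eps/10)W$;
\item proportional samples are independent, and return each $v$ with a fixed probability in $(1\pm\eps/10)\,w(v)/W$.
\end{itemize}

\begin{lem}\label{lem:search}
Let $T>0$. Suppose that we are given $\tau_0\ge T$ and a function $\Lambda(\cdot)$ such that $\Lambda(\tau)\ge\lambda$ for all $\tau\ge T$, and
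\[
R(\tau):=\wt W\Lambda(\tau)^{p-2}/\tau\ge1\qquad\text{for all }0<\tau\le\tau_0.
\]
Put $\tau_i=2^{-i}\tau_0$ and $B=\sum_{i\ge0:\ \tau_i\ge T}R(\tau_i)$. Then an $(\eps,\delta)$-estimate of $T$ can be obtained using $O(p^5B\eps^{-2}\ln(2/\delta))$ queries.
\end{lem}

\begin{proof}
For a guess $\tau\le\tau_0$, write $R=R(\tau)$. Run Algorithm \ref{alg:race} with $\Lambda(\tau)$ and $\eta=1/(pR)$, and let $X(\tau)=2pR\tau\,Y$.

Suppose that $\tau\ge T$. Then Theorem \ref{thm:core} applies with $\theta=(\wt W/W)\,T/(R\tau)\le1.1/R$. Only the root uses a proportional sample. So the error in that sample changes the expectation of any nonnegative quantity by a factor in $1\pm\eps/10$. It follows that
\[
\EE[X(\tau)]\in(1\pm\eps/4)\,T,\qquad \EE[X(\tau)^2]\le12p^3R\tau^2,
\]
and that one copy of $X(\tau)$ costs $O(p^2)$ queries in expectation.

Let $C$ be a large absolute constant. For $i=0,1,2,\dots$, average $\lceil Cp^3R(\tau_i)\rceil$ independent copies of $X(\tau_i)$. Stop at the first $i$ for which this average is at least $\tau_i/4$. Then output the average of $\lceil Cp^3R(\tau_i)/\eps^2\rceil$ fresh copies of $X(\tau_i)$.

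Let $i^*$ be the index with $T\le\tau_{i^*}<2T$. There are four ways to fail.
\begin{enumerate}
\item The search stops at some $\tau_i>500T$. By Markov's inequality, it stops at a given such $i$ with probability at most $5T/\tau_i$. These probabilities sum to at most $0.02$.
\item The search passes $i^*$. The mean at $i^*$ is at least $3T/4>3\tau_{i^*}/8$. By Chebyshev's inequality, this failure has probability at most $768/C$.
\item The search stops at some $\tau_i\in[T,500T]$, and the output differs from its mean by more than $\eps T/2$. By Chebyshev's inequality, this has probability at most $48\cdot500^2/C$.
\item Too many queries are made at guesses $i\le i^*$, including the final stage. Their expected number is $O(p^5B/\eps^2)$, and they exceed $50$ times this bound with probability at most $0.02$.
\end{enumerate}
So for large $C$, with probability at least $0.9$ the run is \emph{successful}: it outputs a value in $(1\pm\eps)T$ within $O(p^5B/\eps^2)$ queries.

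Finally, interleave $k=50\lceil\ln(2/\delta)\rceil$ independent runs, one query at a time. Once $0.8k$ of them have halted, return the median of their outputs. By Fact \ref{fact:hoeffding}, with probability at least $1-\delta$ at least $0.8k$ runs are successful. In that case the query bound holds. Moreover, at most $0.2k$ of the $0.8k$ outputs are wrong, so the median is correct.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $p=2t$ and let $\F$ contain all closed walks, so that $T=S_t\ge\lambda^p$. Take $\Lambda(\tau)=\tau^{1/p}$ and $\tau_0=\wt W^{\,t}$. Then $\tau_0\ge T$ by \eqref{eq:T}, and $\Lambda(\tau)\ge\lambda$ for $\tau\ge T$. Also $R(\tau)=\wt W\tau^{-1/t}\ge1$ for $\tau\le\tau_0$. Summing a geometric series,
\[
B\le\frac{\wt W\,S_t^{-1/t}}{1-2^{-1/t}}=O(t\,r_t(A)).
\]
Lemma \ref{lem:search} gives the first bound.

If $W$ is not given, compute an $(\eps/30,\delta/2)$-estimate of it by Lemma \ref{lem:sum}, and divide this estimate by $1-\eps/30$ to obtain $\wt W$. Then run the algorithm with failure probability $\delta/2$. Both $\sqrt n$ and $r_t(A)$ are at most $n^{1-1/t}$, which gives the second bound.
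\end{proof}

Theorem \ref{thm:main} also gives the even Schatten norms of a rectangular nonnegative matrix $D$, provided that both its rows and its columns can be accessed. Apply it to $A=\left(\begin{smallmatrix}0&D\\D^{\top}&0\end{smallmatrix}\right)$, for which $S_t=2\|D\|_{2t}^{2t}$.

\section{Lower bound for Spectral Moment Estimation on Every Input}

Given an input $A$, we merge a small random set of indices into a single index. This creates a large eigenvalue, and it changes nothing that can be seen without touching the set.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Write $r=r_t(A)$ and $L=S_t(A)^{1/t}=W/r$. Let $U$ contain each index independently with probability $q=200/r\le1$, and let $w(U)=\sum_{v\in U}w(v)$. Every $v$ satisfies $w(v)\le\lambda^2\le L$. So $w(U)$ has mean $200L$ and variance at most $qLW=200L^2$. By Chebyshev's inequality,
\begin{equation}\label{eq:U}
\Pr[w(U)\ge100L]\ge0.98.
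\end{equation}

If $U$ is empty, let $A^U=A$. Otherwise let $z=\min U$, and for $v,v'\notin U$ define
\[
A^U_{vv'}=A_{vv'},\qquad
A^U_{zv}=A^U_{vz}=\Big(\sum_{u\in U}A_{uv}^2\Big)^{1/2},\qquad
A^U_{zz}=\Big(\sum_{u,u'\in U}A_{uu'}^2\Big)^{1/2}.
\]
All other entries are zero. Then $A^U$ is an input with the same $n$ and $W$ as $A$, and with the same weights outside $U$. Its row $z$ has weight $w(U)$, so its squared spectral norm is at least $w(U)$. On the event in \eqref{eq:U}, therefore, $S_t(A^U)\ge(100L)^t\ge100\,S_t(A)$.

Let $Q=r/4000$. Let $\mathcal E$ be the event that $ALG$ halts within $Q$ queries and outputs at most $1.5\,S_t(A)$. Since $ALG$ is correct on each $A^U$,
\[
\EE_U\Pr_{A^U}[\mathcal E]\le\frac13+0.02.
\]
A transcript of queries and answers that mentions no index of $U$ has the same probability under $A$ and under $A^U$. A fixed transcript with at most $Q$ queries mentions at most $2Q$ indices, so it meets $U$ with probability at most $2Qq=0.1$. Hence
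\[
\Pr_A[\mathcal E]\le\frac13+0.02+0.1<\frac23-\frac15.
\]
On $A$, the output is at most $1.5\,S_t(A)$ with probability at least $2/3$. So $ALG$ makes more than $Q$ queries on $A$ with probability at least $1/5$.
\end{proof}

\section{Characterization of Query Complexity by Moment-Density}

The lower bound above works by hiding a large eigenvalue. A given bound on $\lambda$ rules this out and can make the problem easier. Theorem \ref{thm:density} is the case of the next theorem in which $\F$ contains all closed walks.

\begin{thm}\label{thm:family}
Let $p\ge3$, let $\F$ be a family as in Section 2 with $T>0$, and let $\Lambda\ge\lambda$ be given. An $(\eps,\delta)$-estimate of $T$ can be obtained using
$O\big(p^5\,\frac{W\Lambda^{p-2}}{\eps^2T}\ln\frac2\delta\big)$ queries.
\end{thm}

\begin{proof}
Apply Lemma \ref{lem:search} with $\wt W=W$, the constant function $\Lambda$, and $\tau_0=W\Lambda^{p-2}$. By \eqref{eq:T}, $\tau_0\ge T$. We have $R(\tau_i)=2^i$, so $B\le2\tau_0/T$.
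\end{proof}

The matching lower bound is a standard reduction from estimating the bias of a coin. It uses only diagonal matrices.

\begin{proof}[Proof of Theorem \ref{thm:density-lower}]
Let $\alpha_0=1/\bar\rho$ and $\alpha_1=(1+4\eps)\alpha_0\le1/2$. Take large integers $K$ and $M$, and put $h_j=\lceil\alpha_jM\rceil$. For $j\in\{0,1\}$, let $A_j$ be diagonal, with $h_j$ entries equal to $1$ and $K(M-h_j)$ entries equal to $K^{-1/2}$, in uniformly random positions. Its other entries are zero. Both matrices have $W=M$ and $\lambda=1$, and
\[
\tr A_j^p=h_j+(M-h_j)K^{1-p/2}.
\]
So both have $\rho\le\bar\rho$. Since $(1+4\eps)(1-\eps)>1+\eps$, a $(1\pm\eps)$-estimate distinguishes them once $K$ and $M$ are large.

Fix such a $K$, and let $Q_0=\lfloor\bar\rho\ln(1/(4\delta))/(64\eps^2)\rfloor$. Suppose that $Q\le Q_0$, and stop the algorithm after $Q_0$ queries. As $M$ and then $n$ grow, two events have probability tending to zero: that some index is returned by two proportional samples, and that the algorithm names an index of positive weight that was never sampled. Apart from these events, the only information about $j$ is whether each proportional sample has weight $1$. We thus obtain a test between $Q_0$ tosses of a coin of bias $\alpha_0$ and of a coin of bias $\alpha_1$. Its two error probabilities sum to at most $2\delta+o(1)$.

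The Kullback--Leibler divergence of one toss is at most $(\alpha_1-\alpha_0)^2/(\alpha_0(1-\alpha_0))\le32\eps^2/\bar\rho$. The two errors of any test between distributions of divergence $d$ sum to at least $e^{-d}/2$ \cite[Lemma 2.6]{Tsy09}. Here this is at least $\frac12(4\delta)^{1/2}=\sqrt\delta>2\delta$, a contradiction for large $M$ and $n$. Hence $Q>Q_0$.
\end{proof}

\section{Spectral Moment Estimation in Graphs}

In this section $O^*$ hides factors polynomial in $\log n$ and $1/\eps$. We use two known results about uniform vertex, degree and neighbour queries. In both, the failure probability can be taken to be $(\eps/n)^{c}$ for any constant $c$.

\begin{lem}[\cite{GR08}]\label{lem:GR}
The number $m$ of edges can be estimated to within a factor $1\pm\eps$ with $O^*(n/\sqrt m)$ expected queries.
\end{lem}

\begin{lem}[\cite{EMR21}]\label{lem:EMR}
Given $q$, there is a randomized preprocessing step with the following property. Unless it fails, one can then draw $q$ independent edges from a distribution that gives each edge probability $(1\pm\eps)/m$. The expected total number of queries is $O^*(\sqrt q\,n/\sqrt m+q)$.
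\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:graphs}]
Here $w(v)$ is the degree of $v$, and $W=2m$. A row sample is a random neighbour, and a proportional sample is a random endpoint of a random edge.

For the first part, write $r=r_{p/2}(A)=2m/\|A\|_p^2$. Obtain $\wt W$ from Lemma \ref{lem:GR}. For $q=1,2,4,\dots$, set up the sampler of Lemma \ref{lem:EMR} with accuracy $\eps/10$, and run the algorithm of Theorem \ref{thm:main}, aborting it after $q$ of its queries. Lemma \ref{lem:search} allows both approximations. Return the output of the first run that finishes.

Set every failure probability to $(\eps/n)^c$ for a large constant $c$, and take a union bound over the first $O(\log(n/\eps))$ rounds. With probability at least $0.9$, no run gives a wrong output, and some run with $q=O^*(r)$ finishes. By Markov's inequality, except with a further probability $0.1$, the total cost is $O^*(\sqrt r\,n/\sqrt m+r)$. The first term equals $\sqrt2\,n/\|A\|_p$. The second is at most $n/\|A\|_p$, because $2m/n\le\lambda\le\|A\|_p$.

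For the second part, let $\F$ be the family of closed walks with $p$ distinct vertices. Then $T=2p\cdot\#C_p$, and Theorem \ref{thm:family} applies.
\end{proof}

The factor $n/\|A\|_p$ in the first part cannot be improved in general. A $k$-clique placed at random among isolated vertices has $\|A\|_p=\Theta(k)$, and finding any of its vertices takes $\Omega(n/k)$ queries.

\section{Conclusion}

For fixed integer $t\ge2$ and constant accuracy, the query complexity of estimating $\|A\|_{2t}$ is $\Theta(\|A\|_F^2/\|A\|_{2t}^2)$ on every symmetric nonnegative matrix, up to an additive constant. In the worst case this is $\Theta(n^{1-1/t})$, as for a weighted set. Three questions remain open. Our method needs $t$ to be an integer, and we do not know the complexity for other values. We have not determined the instance-optimal dependence on $\eps$. Finally, Claim \ref{claim:key} finds a good order in which to explore a cycle, and it would be interesting to know which other patterns have such an order.

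\end{document}
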